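# Sharp Coupling of Regularization and Discretization for Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the parameter $\gamma$ of a Moreau–Yosida regularization may grow when an equilibrium problem is discretized at the same time. Stengl's Diagonal theorem provides some convergent coupling, which depends on the unknown equilibria. We first remove this dependence in separable spaces and characterize the couplings that work for all problems of an abstract class. We then consider obstacle and gradient constraints whose bounds lie in $W^{1,q}$ and depend completely continuously on the state, with $q\ge2$ and $q>d-1$, respectively. For Lagrange elements with an exactly integrated penalty, we give explicit conditions on $\gamma$ and the mesh size $h$. They are sufficient on shape-regular meshes and, on quasi-uniform meshes, necessary for convergence throughout the respective class. Obstacles with zero trace require a mild condition on the mesh at the boundary. For $H^1$-obstacles that are nonpositive near the boundary, the sharp condition is $\gamma=O(h^{-2})$ if $d\ge3$, whereas for $d=2$ it is that $\gamma$ grows at most polynomially in $1/h$.

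## 1 Introduction

Quasi-variational inequalities (QVIs) describe processes whose constraints move with the state. Examples are thermoforming [AHR], sandpile growth and superconductivity [BP]. Many of them can be written as equilibrium problems. Their numerical treatment often involves two approximations, a penalty for the constraint and a finite element space for the state. This paper asks how the two must be coupled.

The difficulty is already present in the obstacle problem, where one minimizes

$$\frac12\int_\Omega|\nabla v|^2\,dx-\langle f,v\rangle+\frac\gamma2\int_\Omega\big((\psi-v)^+\big)^2dx$$

over a finite element space. A discontinuous obstacle $\psi\in H^1(\Omega)$ can have peaks much narrower than an element. They have small capacity and hardly affect the exact solution. A large $\gamma$, however, forces the discrete solution to climb over them, at the cost of lifting whole elements.

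We use the framework of [HS, St]. Let $U$ be a separable reflexive Banach space and $\overline{\mathbb R}=\mathbb R\cup\{+\infty\}$. Let $\mathcal E:U\times U\to\overline{\mathbb R}$ satisfy $\mathcal E(\cdot,u)\not\equiv+\infty$ for all $u$. Its arguments are called *control* and *feedback*. A point $u$ is an *$\varepsilon$-equilibrium* if $\mathcal E(u,u)\le\inf\mathcal E(\cdot,u)+\varepsilon$, and an *equilibrium* if this holds with $\varepsilon=0$. *Mosco convergence* $\mathcal E_n\xrightarrow{M}\mathcal E$ means that, whenever $u_n\rightharpoonup u$,

- **(M1)** $\mathcal E(u,u)\le\liminf\mathcal E_n(u_n,u_n)$;
- **(M2)** for each $v\in U$ there are $v_n\to v$ with $\limsup\mathcal E_n(v_n,u_n)\le\mathcal E(v,u)$.

Our starting point is the following result, in which $n$ indexes the regularization and $\ell$ the discretization.

**Theorem 1** (Diagonal theorem, [St, Section 2.2]). *Let $\mathcal E_n^\ell\xrightarrow{M}\mathcal E_n$ as $\ell\to\infty$, and $\mathcal E_n\xrightarrow{M}\mathcal E$. Let $u_n^\ell$ and $u_n$ be approximate equilibria with vanishing tolerances, such that $u_n^\ell\rightharpoonup u_n$ and $u_n\rightharpoonup u$. Then there are indices $\ell_n$ with $\inf\mathcal E_n^{\ell_n}(\cdot,u_n^{\ell_n})\to\inf\mathcal E(\cdot,u)$. If the functionals are strongly convex in the control with a common constant, one can also achieve $u_n^{\ell_n}\to u$.*

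This theorem does not decide whether a prescribed sequence $(\gamma_n,h_n)$ leads to convergence.

The closest other work is that of Hintermüller, Rautenberg and Rösel [HRR], surveyed in [MR, Section 4]. For minimization over a fixed convex set, they show that every coupling works if the feasible discrete functions are dense in that set, and that some coupling fails otherwise. They also show that density can fail for discontinuous bounds. In that case a good coupling still exists, but [MR] stresses that the proof is non-constructive. Error estimates for regular obstacles are found in [Sc, HKP], and a double limit for a boundary penalty is studied in [BOT]. To our knowledge, the sharp couplings in the absence of density have not been determined, even without feedback.

We improve Theorem 1 in three steps.

1. The indices $\ell_n$ can be chosen independently of the equilibria (Theorem 2).
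2. Under standard continuity assumptions, one norm bound characterizes the couplings that work for all problems (Theorem 4).
3. For three classes of QVIs with Sobolev bounds, we find the exact admissible growth of $\gamma_n$ on quasi-uniform meshes (Theorem 6, the main result). Below the threshold, discrete equilibria converge strongly for bounded data, without any uniqueness or contraction assumption. Above it, convergence fails even without feedback.

Section 2 contains the abstract theory. Section 3 treats finite elements and ends with an application to thermoforming. A technical construction is given in the appendix.

## 2 A Priori Convergence along Diagonals

### 2.1 Diagonals Independent of the Equilibria

We begin with a counterpart, for equilibrium problems, of the diagonalization property of Mosco convergence in optimization (cf. [At]).

**Theorem 2.** *Let $\mathcal E_n^\ell\xrightarrow{M}\mathcal E_n$ as $\ell\to\infty$, and $\mathcal E_n\xrightarrow{M}\mathcal E$. Then there are numbers $L_n$ such that $\mathcal E_n^{\ell_n}\xrightarrow{M}\mathcal E$ for every choice of $\ell_n\ge L_n$.*

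The next lemma turns Mosco convergence into convergence of equilibria. Its first assertion is essentially [HS, Theorem 11].

**Lemma 3.** *Let $\mathcal E_n\xrightarrow{M}\mathcal E$, and let $u_n$ be $\varepsilon_n$-equilibria of $\mathcal E_n$ with $\varepsilon_n\to0$. If $u_n\rightharpoonup u$ along a subsequence, then $u$ is an equilibrium and $\mathcal E_n(u_n,u_n)\to\mathcal E(u,u)$ along it. If all $\mathcal E_n$ are $\alpha$-strongly convex in the control, then $u_n\to u$ along it.*

*Proof.* Mosco convergence passes to subsequences, since gaps in a weakly convergent sequence can be filled with its limit. With $v_n$ from (M2),

$$\mathcal E(u,u)\le\liminf\mathcal E_n(u_n,u_n)\le\limsup\mathcal E_n(u_n,u_n)\le\limsup\mathcal E_n(v_n,u_n)\le\mathcal E(v,u).$$

So $u$ is an equilibrium, and $v=u$ gives the convergence of the values. For this $v$, comparing $u_n$ with $(u_n+v_n)/2$ yields

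$$\tfrac\alpha8\|u_n-v_n\|^2\le\tfrac12\big(\mathcal E_n(v_n,u_n)-\mathcal E_n(u_n,u_n)\big)+\varepsilon_n\to0.\qquad\square$$

*Proof of Theorem 2.* Let $(x_j^*)$ be dense in $U^*$, and let $(O_j)$ be a countable base of open balls of $U$. Fix $n$. We claim that for all sufficiently large $\ell$, say $\ell\ge L_n$, and all $\|u\|\le n$, there is $u'$ such that for $j\le n$

$$\begin{gathered}\|u'\|\le\|u\|+1,\qquad|\langle x_j^*,u-u'\rangle|\le\tfrac1n,\\ \min\{\mathcal E_n(u',u'),n\}\le\mathcal E_n^\ell(u,u)+\tfrac1n,\\ \inf_{O_j}\mathcal E_n^\ell(\cdot,u)\le\max\Big\{\inf_{O_j}\mathcal E_n(\cdot,u'),-n\Big\}+\tfrac1n.\end{gathered}$$

Otherwise there are exceptional points $u^\ell$ for infinitely many $\ell$, and a subsequence converges weakly to some $u'$. By (M1) and (M2), this $u'$ has all the listed properties for large $\ell$ in the subsequence, a contradiction.

Now let $\ell_n\ge L_n$ and $u_n\rightharpoonup u$. By the first line, the associated points satisfy $u_n'\rightharpoonup u$. The second line then gives (M1). The third gives

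$$\limsup_n\inf_{O_j}\mathcal E_n^{\ell_n}(\cdot,u_n)\le\mathcal E(v,u)\quad\text{whenever }v\in O_j.$$

Letting $O_j$ shrink to $v$ slowly with $n$ proves (M2). $\square$

### 2.2 Diagonals Independent of the Problem

Let $Z$ be a Hilbert space, $B\in\mathcal L(U,Z)$, and $\gamma_n\to\infty$. Let $U_n\subset U$ be finite-dimensional subspaces, with indicator functions $I_{U_n}$. Consider

$$\begin{aligned}\mathcal E(v,u)&=J(v,u)+H(Bv,u),\\ \mathcal E_n(v,u)&=J(v,u)+\inf_{\zeta\in Z}\Big(H(\zeta,u)+\frac{\gamma_n}2\|\zeta-Bv\|^2\Big)+I_{U_n}(v).\end{aligned}\tag{1}$$

Here $J$ stands for the sum $F+G(A\,\cdot,\cdot)$ of [St]. We use the following conditions, each required for all $u_n\rightharpoonup u$.

- **(A1)** $J(u,u)\le\liminf J(u_n,u_n)$, and $\limsup J(v_n,u_n)\le J(v,u)$ if $v_n\to v$.
- **(A2)** $H$ is bounded below, and $H(z,u)\le\liminf H(z_n,u_n)$ if $z_n\rightharpoonup z$.
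- **(A3)** For each $v$ there are $v_n\to v$ with $\limsup H(Bv_n,u_n)\le H(Bv,u)$.

These conditions come from [St, Section 2.1]. There (A3) is stated with $v_n\rightharpoonup v$. We take the strong form, which is the one that matches (A1) and (M2). Define

$$p_n(v)=\inf_{w\in U_n}\big(\|v-w\|^2+\gamma_n\|B(v-w)\|^2\big)^{1/2},\qquad\kappa_n=\sup_{\|v\|\le1}p_n(v).$$

**Theorem 4.** *Let the spaces $U_n$ be nested with dense union. The following are equivalent.*

1. *$\sup_n\kappa_n<\infty$.*
2. *$\mathcal E_n\xrightarrow{M}\mathcal E$ for all $J,H$ satisfying (A1)–(A3).*
3. *$\inf\mathcal E_n\to\inf\mathcal E$ for all problems $J(v)=\frac12\|v-v_0\|^2$, $H=I_{\{Bv_0\}}$ with $v_0\in U$.*

*A sequence $\gamma_n\to\infty$ with these properties exists if and only if $B$ is compact.*

The lower bound needs no coupling, so we treat it separately.

**Lemma 5.** *Under (A1) and (A2), the functionals (1) satisfy (M1).*

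*Proof.* Let $u_n\rightharpoonup u$. Consider a subsequence along which the infimum in (1), taken at $v=u=u_n$, is bounded. Choose $\zeta_n$ attaining it up to $1/n$. Since $H$ is bounded below, $\zeta_n-Bu_n\to0$, and so $\zeta_n\rightharpoonup Bu$. By (A2), the lower limit of the infima is at least $H(Bu,u)$. Adding (A1) finishes the proof. $\square$

*Proof of Theorem 4.* Each $p_n$ is a continuous seminorm vanishing on $U_n$. Under 1, density therefore gives $p_n(v)\to0$ for every $v$. For the sequence in (A3) we obtain

$$p_n(v_n)\le p_n(v)+\kappa_n\|v_n-v\|\to0.$$

Hence there are $w_n\in U_n$ with $w_n\to v$ and $\gamma_n\|B(w_n-v_n)\|^2\to0$. Taking $\zeta=Bv_n$ in (1) shows that $(w_n)$ satisfies (M2). With Lemma 5, this proves 2.

For the problems in 3 we have $\inf\mathcal E=0$ and $\inf\mathcal E_n=\frac12p_n(v_0)^2$. Thus (M2) implies 3, and 3 implies 1 by the uniform boundedness principle.

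Under 1, the image under $B$ of the unit ball lies within $O(\gamma_n^{-1/2})$ of a bounded subset of $BU_n$. So $B$ is compact. Conversely, let $B$ be compact. Choose increasing $n_j$ such that the unit ball of $U_{n_j}$ is mapped to a $j^{-1/2}$-net of that image. Setting $\gamma_n=j$ for $n_j\le n<n_{j+1}$ gives $\kappa_n^2\le5$. $\square$

Consider finite elements on nested shape-regular meshes. If $B$ is the embedding $H_0^1\hookrightarrow L^2$, the Scott–Zhang estimate [SZ] gives $\kappa_n^2\le C(1+\gamma_nh_n^2)$. So $\gamma_n=O(h_n^{-2})$ works for every $H$ with (A2) and (A3). If $B=\nabla$, no coupling works for every $H$. For pointwise constraints much more can be said in both cases.

## 3 Sharp Couplings for Finite Elements

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded polyhedral Lipschitz domain. Let $U=H_0^1(\Omega)$ with $\|v\|_U=\|\nabla v\|_2$, where $\|\cdot\|_p$ is the $L^p$-norm. Let $\mathcal T_n$ be conforming, uniformly shape-regular simplicial meshes with maximal diameter $h_n\to0$. They need not be nested. Let $U_n\subset U$ be the Lagrange space of a fixed degree $k\ge1$. We write $S_n\subset U_n$ for the piecewise affine subspace and $\mathcal I_n$ for piecewise affine nodal interpolation.

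We consider three classes $X$ of bounds, each with the metric of $W^{1,q}(\Omega)$, $q<\infty$.

- **(O)** The constraint is $v\ge\psi$, with $q\ge2$ and $X=\{\psi\in W^{1,q}:\psi\le0\text{ a.e. outside }D\}$. Here $D\subset\Omega$ is compact with nonempty interior.
- **(O₀)** The constraint is $v\ge\psi$, with $q\ge2$ and $X=W_0^{1,q}$. In this case we assume that every mesh simplex, of any dimension, whose vertices all lie on $\partial\Omega$ is contained in $\partial\Omega$.
- **(G)** The constraint is $|\nabla v|\le\psi$, with $q>d-1$ and $X=\{\psi\in W^{1,q}:a\le\psi\le b\}$, where $0<a<b$.

Let $K(\psi)\subset U$ be the feasible set. Let $\pi(v,\psi)$ denote the violation $(\psi-v)^+$ or $(|\nabla v|-\psi)^+$. For $\Phi:U\to X$, and with $B$ the embedding into $L^2$ or the gradient, (1) becomes

$$\mathcal E(v,u)=J(v,u)+I_{K(\Phi(u))}(v),\qquad\mathcal E_n(v,u)=J(v,u)+\frac{\gamma_n}2\|\pi(v,\Phi(u))\|_2^2+I_{U_n}(v).$$

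The **coupling condition (C)** is given by the following table.

| Class | Range | Condition (C) |
|---|---|---|
| (O) | $q=d=2$ | $\log\gamma_n=O(\log(1/h_n))$ |
| (O) | $2\le q<d$ | $\gamma_n=O\big(h_n^{-q(d-2)/(d-q)}\big)$ |
| (O) | $q=d\ge3$ | $\log\gamma_n=O\big(h_n^{-(d-2)/(d-1)}\big)$ |
| (O₀) | $q\ge2$ | $\gamma_n=O\big(h_n^{-2-(q-2)(d+2)/(2d)}\big)$ |
| (G) | $d-1<q<d$ | $\gamma_n=O\big(h_n^{-q/(d-q)}\big)$ |
| (G) | $q=d$ | $\log\gamma_n=O\big(h_n^{-1/(d-1)}\big)$ |
| (O), (G) | $q>d$ | no restriction |

The last row concerns continuous bounds, where this is expected from density results as in [HRR]. A map is *completely continuous* if it takes weakly convergent sequences to strongly convergent ones.

**Theorem 6** (Sharp diagonal theorem). *Let $\gamma_n\to\infty$, and consider one of the three classes.*

*(a) Suppose (C) holds. Then $\mathcal E_n\xrightarrow{M}\mathcal E$ for every $J$ with (A1) and every completely continuous $\Phi:U\to X$.*

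*(b) Suppose in addition that $J(v,u)=\frac12\|v\|_U^2-\langle f(u),v\rangle$ with $f:U\to U^*$ completely continuous, and that $f$ and $\Phi$ have bounded ranges. Then the equilibrium sets $\mathcal Q_n$ of $\mathcal E_n$ and $\mathcal Q$ of $\mathcal E$ are nonempty, and*

$$\sup_{u_n\in\mathcal Q_n}\operatorname{dist}_U(u_n,\mathcal Q)\to0.$$

*(c) Suppose the meshes are quasi-uniform and (C) fails. Then (b) fails already for constant $f$ and constant $\Phi\equiv\psi$:*

- *In (O) and (O₀), for every $f\in U^*$, the discrete solutions are unbounded in $U$ for all $\psi$ in a dense $G_\delta$-subset of $X$.*
- *In (G), there are $f$ and $\psi$ for which the discrete solutions do not converge to the solution, even weakly in $L^2(\Omega)$.*

In particular, the thresholds do not depend on the degree $k$.

We often drop the index of $h_n$ and $\gamma_n$. Constants $c,C$ do not depend on $n$. We use standard interpolation and inverse estimates [BS], and the inequalities of Sobolev, Trudinger and Morrey [AF] in the following scaled form. If $Q$ is a cube of side $\ell$ and $\|\nabla z\|_{L^q(Q)}+\ell^{-1}\|z\|_{L^q(Q)}\le Ce$, then

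$$\int_Q|z|^m\le C\ell^{m+d-dm/q}e^m\qquad\text{if }q\le m<\infty,\ \tfrac1m\ge\tfrac1q-\tfrac1d,\tag{2}$$

$$\int_Q\exp\big(c(|z|/e)^{d/(d-1)}\big)\le C\ell^d\qquad\text{if }q=d,\tag{3}$$

$$\|z\|_{L^\infty(Q)}\le C\ell^{1-d/q}e\qquad\text{if }q>d.\tag{4}$$

For $q<d$ we put $q^*=dq/(d-q)$.

The core of part (a) is the following *recovery property*.

> **(R)** If $\psi_n\to\psi$ in $X$ and $v\in K(\psi)$, then there are $v_n\in S_n$ with $v_n\to v$ in $U$ and $\gamma_n\|\pi(v_n,\psi_n)\|_2^2\to0$.

By a diagonal choice, it suffices to make both upper limits smaller than any prescribed tolerance.

### 3.1 Case Study: Obstacle Constraints

Only one sign of the approximation error is penalized. We exploit this by lifting an interpolant, at bounded cost in energy.

**Lemma 7.** *Assume (C) in class (O) or (O₀). In class (O), fix a compact set $D'\subset\Omega$. There is $C_0$ such that for all large $n$ and all $w\in W_0^{1,q}(\Omega)$, supported in $D'$ in class (O), some $\varphi\in S_n$ satisfies*

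$$\|\varphi\|_U+\sqrt{\gamma_n}\,\|(w-\varphi)^+\|_2\le C_0\|\nabla w\|_q.$$

*Proof.* Normalize $\|\nabla w\|_q=1$. In class (O), fix $\chi\in C_c^\infty(\Omega;[0,1])$ equal to one near $D'$.

*Step 1: class (O) with $q=d=2$.* Choose an integer $j\ge1$ with $\gamma\le h^{-2j}$ for large $n$. Take a disc containing the $2$-neighbourhood of $\Omega$, and extend $w$ by zero. Let $W$ minimize the Dirichlet energy among the $H_0^1$-functions on the disc with $W\ge w$. Then $\|\nabla W\|_2\le1$, and $W$ is nonnegative and superharmonic.

Let $\mathcal S_rW(x)$ and $\mathcal A_rW(x)$ be the means of $W$ over the circle and the disc of radius $r$ about $x\in\Omega$. By Riesz's convexity theorem [Ra, Section 2.6], the function $t\mapsto\mathcal S_{e^{-t}}W(x)$ is concave and nondecreasing on $[0,\infty)$. It is also nonnegative. Hence, for $|x-y|\le h$,

$$\mathcal S_{h^j}W(x)\le j\,\mathcal S_hW(x)\le j\,\mathcal A_hW(x)\le4j\,\mathcal A_{2h}W(y).$$

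It follows that $\varphi=4j\,\mathcal I_n(\chi\mathcal A_{2h}W)$ is nonnegative and dominates $\mathcal S_{h^j}W$ on $D'$. The translation estimate in $H^1$ gives

$$\|(w-\varphi)^+\|_2\le\|W-\mathcal S_{h^j}W\|_{L^2(D')}\le h^j.$$

On each element $T$ we have

$$|\nabla\varphi|\le C\sup_T\mathcal A_{2h}(W+|\nabla W|)\le C\inf_T\mathcal A_{3h}(W+|\nabla W|).$$

Since $\mathcal A_{3h}$ is a contraction in $L^2$, we get $\|\varphi\|_U\le C$.

*Step 2: a local lift for the remaining cases.* Let $P_nw\in S_n$ be the Scott–Zhang interpolant [SZ]. Put

$$z=w-P_nw,\qquad\delta=\min\{h,\operatorname{dist}(\cdot,\partial\Omega)\},\qquad g=|\nabla z|+|z|/\delta.$$

The Scott–Zhang estimates and Hardy's inequality give $\|\nabla P_nw\|_q+\|g\|_q\le C$.

Subdividing a Whitney decomposition, we partition $\Omega$ into cubes $Q$ whose sides $\ell_Q\le h$ are comparable to $\delta$ on $Q$. Set $e_Q=\|g\|_{L^q(Q)}$, so that $\sum_Qe_Q^q\le C$. Define

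$$\sigma_Q=(h^{-d}e_Q^q)^{1/2},\qquad\sigma(x)=\sup_Q\sigma_Q\min\big\{1,(2-\operatorname{dist}(x,Q)/h)^+\big\},\qquad\xi=\mathcal I_n(\delta\sigma)\in S_n.$$

On an element $T$, the Lipschitz constant of $\delta\sigma$ is at most $2\sup\{\sigma_Q:\operatorname{dist}(Q,T)\le2h\}$. For fixed $Q$, the elements within distance $2h$ have total volume at most $Ch^d$. Moreover, $\sigma\ge\sigma_Q$ at every vertex of an element meeting $Q$. Therefore

$$\|\xi\|_U^2\le Ch^d\sum_Q\sigma_Q^2\le C,\qquad\xi\ge\sigma_Q\,\mathcal I_n\delta\ \text{ on }Q.\tag{5}$$

*Step 3: the remaining cases of class (O).* Let $\varphi=P_nw+M(\mathcal I_n\chi+\xi)$ with $M\ge1$ independent of $n$ and $w$. Then $\|\varphi\|_U\le CM$. Only cubes on which $z\not\equiv0$ contribute to $(w-\varphi)^+$. For large $n$, we have $\mathcal I_n\chi=1$ and $\mathcal I_n\delta=h$ on these cubes. With $t_Q=\max\{1,h\sigma_Q\}$ we obtain

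$$(w-\varphi)^+\le(z-Mt_Q)^+\ \text{ on }Q,\qquad e_Q^q\le h^{d-2}t_Q^2.$$

If $q<d$, take $M=1$. Since $q^*-q=q^2/(d-q)$, inequality (2) gives

$$\int_Q((z-t_Q)^+)^2\le Ct_Q^{2-q^*}e_Q^{q^*}\le Ce_Q^q\,h^{\frac{q(d-2)}{d-q}}\,t_Q^{-\frac{d(q-2)}{d-q}}.$$

The last factor is at most one. Summing over $Q$ and using (C) proves the claim.

If $q=d\ge3$, then $e_Q^d\le h^{d-2}t_Q^d$ and $e_Q\le C$. Inequality (3) gives

$$\int_Q((z-Mt_Q)^+)^2\le C|Q|\exp\big(-cM^{d/(d-1)}h^{-(d-2)/(d-1)}\big).$$

By (C), a sufficiently large $M$ proves the claim.

If $q>d$, then (4) gives $|z|\le C$. So $\varphi\ge w$ for large $M$.

*Step 4: class (O₀).* We first show $\mathcal I_n\delta\ge c\delta$. Every interior vertex $y$ of an element $T$ satisfies $\delta(y)\ge c\operatorname{diam}T$, and hence $\delta\le C\delta(y)$ on $T$. This settles elements without boundary vertices. On any other element, let $\lambda$ be the sum of the barycentric coordinates of the interior vertices. The boundary vertices span a face contained in $\partial\Omega$, so $\delta\le\lambda\operatorname{diam}T\le C\,\mathcal I_n\delta$.

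Let $\varphi=P_nw+h^{-1/2}\mathcal I_n\delta+\xi$. The gradient of $\mathcal I_n\delta$ is bounded and supported in a strip of volume $O(h)$. Thus $\|\varphi\|_U\le C$.

Put $s_Q=\max\{h^{-1/2},\sigma_Q\}$ and $m=q(d+2)/d$. By (5), $w-\varphi\le z-cs_Q\ell_Q$ on $Q$. The exponent $m$ is admissible in (2), which gives $\int_Q|z|^m\le C\ell_Q^{m-2}e_Q^m$. Also $e_Q^{m-q}\le h^2s_Q^{4/d}$. Consequently

$$\int_Q((w-\varphi)^+)^2\le Cs_Q^{2-m}e_Q^m\le Ce_Q^q\,h^2s_Q^{-\frac{(q-2)(d+2)}d}\le Ce_Q^q\,h^{2+\frac{(q-2)(d+2)}{2d}}.$$

Summation and (C) finish the proof. $\square$

**Lemma 8.** *In classes (O) and (O₀), condition (C) implies (R).*

*Proof.* Let $\eta>0$. In class (O), use Hardy's inequality to choose $\chi\in C_c^\infty(\Omega;[0,1])$ with $\chi=1$ on $D$ and $\|\chi v-v\|_U\le\eta$. Let $D'\subset\Omega$ be a compact neighbourhood of its support. In class (O₀), put $\chi=1$. In both cases $\psi_n\le\chi\psi_n$, and $\chi(v-\psi)$ is a nonnegative element of $U$.

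Choose $g_1,g_2\in C_c^\infty(\Omega)$ with $g_2\ge0$ and

$$\|\nabla(\chi\psi-g_1)\|_q\le\frac{\eta}{1+C_0},\qquad\|\chi(v-\psi)-g_2\|_U\le\eta.$$

In class (O), take $g_1$ supported in the interior of $D'$. Let $\varphi_n$ be given by Lemma 7 for $w_n=\chi\psi_n-\mathcal I_ng_1$, and set $v_n=\mathcal I_n(g_1+g_2)+\varphi_n$. Then $\psi_n-v_n\le w_n-\varphi_n$ and $\limsup C_0\|\nabla w_n\|_q\le\eta$. Hence

$$\limsup\big(\|v_n-v\|_U+\sqrt{\gamma_n}\,\|(\psi_n-v_n)^+\|_2\big)\le C\eta,$$

with $C$ independent of $\eta$. $\square$

For necessity we use arrays of narrow peaks, in the spirit of the perforations of Cioranescu and Murat [CM]. The following lemma is proved in the appendix.

**Lemma 9.** *Let $s>0$, $q>1$ and $d-s\le q\le d$. Suppose that $\gamma_nh_n^{sq/(d-q)}$ (if $q<d$) or $h_n^{s/(d-1)}\log\gamma_n$ (if $q=d$) is unbounded. Then, along a subsequence, there are radii $r_n<\varrho_n=o(h_n)$ and Lipschitz functions $\omega_n:\mathbb R^d\to[0,1]$ with the following properties. They equal one on $B_{r_n}(0)$, vanish outside $B_{\varrho_n}(0)$, and satisfy*

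$$\|\omega_n\|_{W^{1,q}}^q=o(h_n^s),\qquad\gamma_nr_n^dh_n^{-s}\to\infty.$$

*Proof of Theorem 6(c) for (O) and (O₀).* Fix $f$, and let $u_n(\psi)$ be the discrete solution. It satisfies

$$\gamma\int_\Omega(\psi-u_n)^+\zeta\,dx=(\nabla u_n,\nabla\zeta)-\langle f,\zeta\rangle\le(\|u_n\|_U+\|f\|_{U^*})\|\zeta\|_U\qquad(\zeta\in U_n).\tag{6}$$

By strong monotonicity, $u_n(\psi)$ depends continuously on $\psi$. So the sets

$$X_R=\{\psi\in X:\sup_n\|u_n(\psi)\|_U\le R\}$$

are closed in the complete metric space $X$. By Baire's theorem, it suffices to show that (C) holds if some $X_R$ has an interior point $\psi_0$. By density, we may take $\psi_0$ bounded in class (O), and $\psi_0\in C_c^\infty(\Omega)$ in class (O₀). In class (O) we use (6) with $\zeta=\mathcal I_n\chi$, where $\chi\in C_c^\infty(\Omega;[0,1])$ equals one near $D$.

*Class (O), $d\ge3$, $q\le d$.* Suppose (C) fails, and apply Lemma 9 with $s=d-2$. Divide a fixed cube in the interior of $D$ into $N\simeq h^{2-d}$ congruent cubes $Q_i$. Their sides are much larger than $h$, so each contains an element $T_i$. Let $x_i$ be its incentre.

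Apply an inverse estimate and the Sobolev–Poincaré inequality to $u$ minus its mean over $Q_i$. This gives, for $u\in U_n$,

$$\|u\|_{L^\infty(T_i)}^2\le C\big(h^{2-d}\|\nabla u\|_{L^2(Q_i)}^2+N\|u\|_{L^2(Q_i)}^2\big).$$

Averaging over $i$, we find a constant $C_1$ such that $\|u\|_U\le R$ implies $|u|\le C_1$ on at least half of the $T_i$. Put

$$\psi=\psi_0+(\|\psi_0\|_\infty+C_1+1)\sum_i\omega_n(\cdot-x_i).$$

Then $\|\psi-\psi_0\|_{W^{1,q}}^q=N\,o(h^{d-2})\to0$. So $\psi\in X_R$ for large $n$ in the subsequence. But then $\psi-u_n(\psi)\ge1$ on at least $N/2$ disjoint balls of radius $r_n$. By (6), $\gamma_nr_n^dh_n^{2-d}\le C$, contradicting Lemma 9.

*Class (O), $d=q=2$.* Let $\Lambda=\log(1/h)$ and $B_\varrho(x_0)\subset D$. The discrete Sobolev inequality [BS] gives $\|u\|_\infty\le C_1\sqrt\Lambda$ for $u\in U_n$ with $\|u\|_U\le R$. Put

$$\psi=\psi_0+(\|\psi_0\|_\infty+C_1+1)\sqrt\Lambda\,\min\Big\{1,\frac{\log^+(\varrho/|x-x_0|)}{j\Lambda}\Big\}.$$

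Then $\|\nabla(\psi-\psi_0)\|_2^2\le C/j$. So $\psi\in X_R$ for a fixed large $j$ and all large $n$. On the ball of radius $\varrho h^j$ about $x_0$ we have $\psi-u_n(\psi)\ge1$. Now (6) gives $\gamma h^{2j}\le C$, which is (C).

*Class (O₀).* There are $N\simeq h^{1-d}$ elements $T$ with a facet on $\partial\Omega$, and each has an interior vertex. Let $r\le ch$. Shrinking the inscribed ball of $T$ towards a boundary vertex gives a ball $B_{2r}(x_T)\subset T$ within distance $Cr$ of that vertex.

Let $\zeta\in S_n$ equal $h^{1/2}$ at all interior vertices. Then $\|\zeta\|_U\le C$, and $\zeta\ge rh^{-1/2}$ on each $B_r(x_T)$.

If $u\in U_n$ and $\|u\|_U\le R$, then $\sum_T\|\nabla u\|_{L^\infty(T)}^2\le Ch^{-d}$. So $|\nabla u|\le Ch^{-1/2}$ on at least half of these elements. For them, $|u|\le C_1rh^{-1/2}$ on $B_r(x_T)$, with $C_1$ independent of $r$. Put

$$\psi=\psi_0+(C_1+1)\,rh^{-1/2}\sum_T\min\{1,(2-|x-x_T|/r)^+\},\qquad r=\eta h^{1+\frac{q-2}{2d}}.$$

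Then $\|\nabla(\psi-\psi_0)\|_q^q\le Ch^{1-d-q/2}r^d=C\eta^d$. So $\psi\in X_R$ for a fixed small $\eta$. For large $n$, $\psi_0$ vanishes on all these elements, and (6) yields

$$C\ge\gamma Nr^d(rh^{-1/2})^2\ge c\,\gamma h^{2+\frac{(q-2)(d+2)}{2d}}.$$

This is (C). $\square$

### 3.2 QVIs with Gradient Constraints

Lifting does not help here. Instead we make the function flat wherever the bound oscillates too much. The device is known from the study of locally flat Lipschitz functions (cf. [AGPP]). Functions in $U$ are extended by zero.

**Lemma 10.** *Let $v\in U$ satisfy $|\nabla v|\le b$. Let $E$ be a countable union of balls whose radii sum to at most $\eta$. Then there is $y\in U$ with $\operatorname{supp}y\subset\operatorname{supp}v$ and*

$$|\nabla y|\le|\nabla v|,\qquad\nabla y=0\text{ a.e. on }E,\qquad\|y-v\|_\infty\le3b\eta.$$

*Proof.* Since $v$ is $b$-Lipschitz, $v(E)$ lies in an open set $A\subset\mathbb R$ with $|A|\le3b\eta$. Take $y=\theta\circ v$, where $\theta(t)=\int_0^t\mathbb 1_{\mathbb R\setminus A}$. The function $\theta$ is $1$-Lipschitz, is locally constant on $A$, and satisfies $|\theta(t)-t|\le|A|$. $\square$

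**Lemma 11.** *In class (G), condition (C) implies (R).*

*Proof.* Replacing $v$ by $\operatorname{sign}(v)(|v|-\eta)^+$ with small $\eta$, we may assume that $v$ has compact support in $\Omega$. Fix $\varepsilon,\tau\in(0,1)$. Put $\ell=Mh$, where $M\ge1$ will depend only on $\varepsilon$.

*Step 1: the set where $\psi_n$ differs from $\psi$.* Extend $\psi_n-\psi$ to functions $w_n\to0$ in $W^{1,q}(\mathbb R^d)$. Choose positive $\eta_n\to0$ with $\|w_n\|_{W^{1,q}}^q/\eta_n\to0$. Let $E_n$ be the set of $x$ such that

$$\int_{B_r(x)}(|w_n|^q+|\nabla w_n|^q)>\eta_nr\quad\text{for some }r\le1.$$

By Vitali's lemma, $E_n$ is covered by balls whose radii have a sum tending to zero. At a Lebesgue point $x\notin E_n$, telescoping the means over $B_{2^{-j}}(x)$ and using Poincaré's inequality gives

$$|w_n(x)|\le C\eta_n^{1/q}\sum_{j\ge0}2^{-j(q-d+1)/q}.$$

The series converges because $q>d-1$. Hence $|\psi_n-\psi|\le\varepsilon$ a.e. outside $E_n$ for large $n$.

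*Step 2: the cubes where $\psi_n$ oscillates.* In a grid of side $\ell$, consider the cubes $Q$ whose concentric triple $3Q$ meets $\operatorname{supp}v$. For large $n$ they satisfy $3Q\subset\Omega$. Put $e_Q=\|\nabla\psi_n\|_{L^q(3Q)}$. Call $Q$ *good* if $e_Q^q\le\tau\ell$, and *bad* otherwise.

Let $N_n$ be the number of bad cubes and $G_n$ the union of their triples. Then

$$\tau\ell N_n\le3^d\int_{G_n}|\nabla\psi_n|^q.$$

Thus $\ell N_n$ is bounded, and so $|G_n|\le C\ell^{d-1}\to0$. Since $|\nabla\psi_n|^q$ is equi-integrable, the same inequality now gives $\ell N_n\to0$.

*Step 3: flattening and interpolation.* By Steps 1 and 2, Lemma 10 yields functions $y_n\to v$ uniformly, with $\nabla y_n=0$ a.e. on $E_n\cup G_n$. Since $|\nabla y_n|\le|\nabla v|$, the convergence is strong in $U$. Moreover, $|\nabla y_n|\le\psi_n+\varepsilon$ a.e.

Let $g_n$ be the mollification of $y_n$ with radius $\ell$, so that $g_n\to v$ in $U$. Choose $M$ so large that

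$$\|\nabla(g_n-\mathcal I_ng_n)\|_\infty\le Cbh/\ell\le\varepsilon.$$

On a good cube, let $\bar\psi_Q$ be the mean of $\psi_n$ over $3Q$. Poincaré's inequality and $q>d-1$ give, for large $n$,

$$|\nabla g_n|\le\bar\psi_Q+C\ell^{1-d/q}e_Q+\varepsilon\le\bar\psi_Q+2\varepsilon\quad\text{on }Q.$$

On all other cubes, $\nabla g_n=0$. Rescaling as in [MR, Proposition 2.3], set

$$v_n=\frac a{a+4\varepsilon}\,\mathcal I_ng_n.$$

Then $\limsup\|v_n-v\|_U\le C\varepsilon$ and $|\nabla v_n|\le b+1$. The constraint $|\nabla v_n|\le\psi_n$ can fail only at points of good cubes where $|\psi_n-\bar\psi_Q|>\varepsilon$.

*Step 4: the violation.* Apply (2)–(4) to $\psi_n-\bar\psi_Q$ on $3Q$, and use $e_Q^q\le\tau Mh$ and $\sum e_Q^q\le C$. For large $n$ this gives

$$\|\pi(v_n,\psi_n)\|_2^2\le\begin{cases}C_\varepsilon\sum_{Q\text{ good}}e_Q^{q^*}\le C_\varepsilon(\tau h)^{q/(d-q)},&q<d,\\[2pt] C\exp\big(-c_\varepsilon(\tau h)^{-1/(d-1)}\big),&q=d,\\[2pt] 0,&q>d.\end{cases}$$

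The constants do not depend on $\tau$. By (C), a sufficiently small $\tau$ gives $\limsup\gamma_n\|\pi(v_n,\psi_n)\|_2^2\le\varepsilon$. $\square$

*Proof of Theorem 6(c) for (G).* We place tiny wells of the bound in all elements along one segment. Choose $a'\in(a,b)$ and $u^*\in C_c^\infty(\Omega)$ with $\max|\nabla u^*|=b$. There is a segment $\Sigma=[x,y]\subset\Omega$ with $u^*(y)-u^*(x)>a'|y-x|$.

Put $\beta=a/a'$. In each element $T$, let $Y_T$ be the affine image of a fixed, sufficiently fine, finite net of interior points of the reference simplex. By the inverse estimate, every vector polynomial $p$ of degree less than $k$ satisfies

$$|p|\ge\beta\|p\|_{L^\infty(T)}\quad\text{on }B_{ch}(\bar x)\subset T\quad\text{for some }\bar x\in Y_T.\tag{7}$$

Apply Lemma 9 with $s=1$, and let $\Theta_n$ be the sum of $\omega_n(\cdot-\bar x)$ over all $\bar x\in Y_T$ with $T\in\mathcal T_n$, $T\cap\Sigma\ne\emptyset$. There are $O(1/h_n)$ such points. Hence $\Theta_n\to0$ in $W^{1,q}$, and the sum of the radii of the supporting balls tends to zero. Pass to a subsequence along which both quantities are summable, with the total sum of the radii as small as we wish. Along it, define

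$$\psi=b-(b-a)\min\Big\{1,\sum_n\Theta_n\Big\}\in X.$$

Lemma 10, applied to $u^*$ and all these balls, gives $u\in K(\psi)$ with

$$u(y)-u(x)>a'|y-x|.\tag{8}$$

For $f=-\Delta u$, the function $u$ is the exact solution.

Let $u_n$ be the discrete solutions. Comparison with zero gives $\gamma_n\|\pi(u_n,\psi)\|_2^2\le C$. Put $\lambda_T=\|\nabla u_n\|_{L^\infty(T)}$. We have $\psi\le b$ everywhere and $\psi=a$ on the balls $B_{r_n}(\bar x)$. So (7) implies, along the subsequence,

$$\sum_T\big((\lambda_T-b/\beta)^+\big)^2\le\frac C{\gamma h^d},\qquad\sum_{T\cap\Sigma\ne\emptyset}\big((\lambda_T-a')^+\big)^2\le\frac C{\gamma r_n^d}.$$

A segment meets each element in length at most $h$. By the Cauchy–Schwarz inequality, for every segment $[x',y']\subset\Omega$,

$$\begin{aligned}|u_n(y')-u_n(x')|&\le(b/\beta)|y'-x'|+C(\gamma h^{d-1})^{-1/2},\\ |u_n(y)-u_n(x)|&\le a'|y-x|+C(\gamma r_n^d/h)^{-1/2}.\end{aligned}$$

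Both remainders tend to zero by Lemma 9, since $r_n\le h$.

Suppose $u_n\rightharpoonup u$ in $L^2$. Averaging the first inequality over small balls shows that $u_n(x)\to u(x)$ and $u_n(y)\to u(y)$ along the subsequence. The second inequality then contradicts (8). $\square$

### 3.3 Convergence of the Equilibria

*Proof of Theorem 6(a) and (b).* Let $u_n\rightharpoonup u$. Then $\Phi(u_n)\to\Phi(u)$ in $X$, and hence in $L^2$. So the indicator of the pointwise constraint satisfies (A2), and Lemma 5 gives (M1). Lemmas 8 and 11, together with (A1), give (M2). This proves (a).

In (b), $J$ satisfies (A1) and is strongly convex in the control. The map $u\mapsto\operatorname{argmin}\mathcal E_n(\cdot,u)$ from $U_n$ to itself is continuous. Comparison with zero shows that it has bounded range. By Brouwer's theorem, $\mathcal Q_n\ne\emptyset$.

The sets $\mathcal Q_n$ are uniformly bounded. In class (G), compare with zero. In the obstacle classes, compare with the function that Lemma 7 provides for $w=\chi\Phi(u_n)$. Here $\chi$ is a fixed cutoff equal to one on $D$ in class (O), and $\chi=1$ in class (O₀).

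Thus any sequence of discrete equilibria with $n\to\infty$ has a weakly convergent subsequence. By Lemma 3, that subsequence converges strongly to a point of $\mathcal Q$. This proves (b). $\square$

### 3.4 A QVI with Application to Thermoforming

The model of [AHR], also studied in [St, Section 4.3], couples a membrane $u$ with a temperature $\vartheta\in H^1(\Omega)$. The membrane solves the obstacle problem with load $f$ and constraint $u\le\Phi_0+L\vartheta$. The temperature solves

$$k_0\vartheta-\Delta\vartheta=g(\Phi_0+L\vartheta-u),\qquad\partial_\nu\vartheta=0.$$

Assume that $k_0>0$, $f\in U^*$, $\Phi_0\in U$, $L\in\mathcal L(H^1(\Omega),U)$, and that $g$ is bounded and Lipschitz. Penalize the constraint, and discretize both unknowns by Lagrange elements on meshes as in (O₀).

**Corollary 12.** *If $\gamma_n\to\infty$ and $\gamma_nh_n^2$ is bounded, then every sequence of discrete solutions $(u_n,\vartheta_n)$ is relatively compact in $H_0^1\times H^1$. All its accumulation points solve the QVI.*

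*Proof.* Since $g$ is bounded, $\vartheta_n$ is bounded in $H^1$. Lemma 7, applied in class (O₀) with $q=2$ after a change of sign, then bounds $u_n$.

Pass to a weakly convergent subsequence. By Rellich's theorem, the right-hand sides of the temperature equations converge in $L^2$. By Céa's lemma, $\vartheta_n$ converges strongly in $H^1$, and the limit equation holds.

The obstacles therefore converge strongly in $U$. By Lemma 8 and the argument of Lemma 5, the corresponding membrane energies Mosco-converge. Lemma 3 finishes the proof. $\square$

## 4 Conclusion

For three classes of obstacle and gradient constraints, the unspecified subsequence of the Diagonal theorem has been replaced by an explicit growth condition on the regularization parameter. On quasi-uniform meshes this condition is necessary and sufficient.

Necessity refers to convergence for the whole class, so an individual bound may tolerate faster growth. The results assume exact integration of the penalty. They do not cover maps $\Phi$ that are only weakly continuous, gradient bounds with $q\le d-1$, or adaptive meshes whose maximal diameter does not tend to zero.

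## A Appendix

*Proof of Lemma 9.* Pass to a subsequence along which the unbounded quantity tends to infinity. Let $\tau_n\to0$ sufficiently slowly.

For $q<d$, take

$$r=(\tau h^s)^{1/(d-q)},\qquad\varrho=2r,\qquad\omega(x)=\min\{1,(2-|x|/r)^+\}.$$

Since $s\ge d-q$, we have $\varrho=o(h)$. Moreover,

$$\|\nabla\omega\|_q^q=Cr^{d-q}=C\tau h^s,\qquad\gamma r^dh^{-s}=\tau^{d/(d-q)}\gamma h^{sq/(d-q)}\to\infty.$$

For $q=d$, take

$$\varrho=h^2,\qquad r=\varrho\exp\big(-(\tau h^s)^{-1/(d-1)}\big),\qquad\omega(x)=\min\Big\{1,\frac{\log^+(\varrho/|x|)}{\log(\varrho/r)}\Big\}.$$

Then $\|\nabla\omega\|_d^d=C(\log(\varrho/r))^{1-d}=C\tau h^s$, and

$$h^{s/(d-1)}\log(\gamma r^dh^{-s})=h^{s/(d-1)}\log\gamma-d\,\tau^{-1/(d-1)}+o(1)\to\infty.$$

In both cases, Poincaré's inequality controls $\|\omega\|_q$. $\square$
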